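# THE PRICE OF A NAT: HOW TASK ORDER GOVERNS FROZEN POLICY MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian imitation learner pays for a poor prior or an imperfect policy class in nats of excess log loss on the expert's labels. We ask how much squared trajectory Hellinger loss one nat can cause when the posterior is mixed at every step and frozen during each episode. The answer depends on the order of the tasks. For $B$ candidates and horizon $H$, the worst-case price of a nat is $\Theta(\min\{\sqrt B,H\})$, and cycling through a fixed list of tasks attains it. With independently drawn tasks the price is constant, after an additive cost $O(B^{1+\delta}+B\log^\star H)$ for any fixed $\delta>0$. This holds in every environment, although the learner's actions determine which states are labeled. Consequently, frozen mixing amplifies misspecification by only a universal factor under independent sampling, while cycling through the same tasks can amplify it by order $\sqrt B$. For deterministic experts, these laws also hold for return gaps.

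## 1 INTRODUCTION

A Bayesian predictor that gives the truth prior mass $e^{-K}$ has expected cumulative excess log loss at most $K$ (Hutter, 2003). The guarantee depends on neither the number of competing hypotheses nor the order of the inputs. An imitation learner, however, usually holds its posterior fixed for a whole episode. What does each of those $K$ nats then cost in trajectory error?

Anonymous (2026) analyze this frozen rule with a uniform prior on a class containing the expert. They prove that two policies have worst-case cumulative loss $\Theta(\log^\star H)$, and that $B$ policies have loss $O(\min\{B\log^\star H,\,H\log B\})$. In that setting only $\log B$ nats are at stake. A poor prior can put many more at stake, and a misspecified class adds new ones in every episode. Their entropy argument extends to these cases at a price of $O(H)$ per nat. Their tower potential starts at the square root of the prior odds, which is exponential in $K$.

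We find that the price depends on how tasks arrive. Suppose each candidate errs on one task, for $\sqrt B$ consecutive steps. A visit to that task sends the candidate from the top of the posterior ranking to the bottom. Under a cyclic order, it is back on top exactly when its task comes around again. Each candidate is wrong in one episode out of $B$, yet the mixture fails with constant probability in every episode. We show that no order produces a worse price, and that no environment can sustain the effect with independent tasks.

We establish three results.

1. **A square-root law for ordered tasks.** The price of a nat is $\Theta(\min\{\sqrt B,H\})$ (Theorem 1).

2. **A constant price for independent tasks.** In the original sampling model, the price depends on neither horizon nor class size. The additive term is nearly optimal (Theorem 2).

3. **Sharp amplification of misspecification.** The same two prices govern long-run error when the expert lies outside the class, even with a uniform prior (Corollary 3).

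## 2 PROBLEM SETUP

Consider a Markov decision process (MDP) with horizon $H$, finitely many actions, and countably many states, each carrying the time index. The expert $\pi^\star$ and the candidates $\pi^1,\dots,\pi^B$ are stationary stochastic policies. The expert need not be a candidate, and the prior $w_1$ is arbitrary.

A *task* is an initial state. In round $t$, a task is drawn from a law $\rho_t$, and the learner runs $\mu_t=\sum_i w_{t,i}\pi^i$. It then receives an independent label $a_h'\sim\pi^\star(\cdot\mid s_h)$ at each visited state and updates
$$w_{t+1,i}\propto w_{t,i}\Lambda_{t,i},\qquad \Lambda_{t,i}=\prod_{h=1}^H\frac{\pi^i(a_h'\mid s_h)}{\pi^\star(a_h'\mid s_h)}.$$
The denominator is common to all candidates, so the learner does not need it. Tasks are *independent* if all $\rho_t$ equal one fixed law. For *ordered* tasks, $\rho_t$ may be any function of the history $\mathcal F_t$ before round $t$.

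The loss of round $t$ is $g_t=\mathsf h^2(P^{\pi^\star},P^{\mu_t})$, where $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$ and both trajectory laws start from $\rho_t$. This is the $\rho_t$-average of the losses conditional on the task. Under either protocol, $\sum_t\mathbb E g_t$ therefore measures loss on the tasks actually presented.

The *redundancy* $K_n$ is the expected excess log loss of the Bayesian predictor on the labels:
$$F_t=-\log\sum_i w_{1,i}\prod_{r<t}\Lambda_{r,i},\qquad K_n=\mathbb E F_{n+1}.$$
Keeping one term of the sum gives, for every $i$,
$$K_n\le\log\frac1{w_{1,i}}+n\varepsilon_{n,i},\qquad \varepsilon_{n,i}=\frac1n\,\mathbb E\sum_{t\le n}\sum_{h\le H}\mathrm{KL}\big(\pi^\star(\cdot\mid s_{t,h})\,\|\,\pi^i(\cdot\mid s_{t,h})\big).\tag{1}$$
In particular, an expert with prior mass $e^{-K}$ gives $K_n\le K$ for all $n$.

Let $\mathcal C_{\rm ord}(B,H,K)$ be the supremum of $\sum_{t\le n}\mathbb E g_t$ over all $n$, MDPs, experts, classes of at most $B$ candidates, priors, and task orders with $K_n\le K$. Define $\mathcal C_{\rm ind}(B,H,K)$ in the same way for independent tasks. The *price of a nat* is the order of $\mathcal C/K$ for large $K$.

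Throughout, $B\ge2$, $H\ge1$, and $K\ge1$. We write $\log^\star H=\min\{j\ge0:\log^{\circ j}H<1\}$, which is at least one. The positive constants $c,C$ may change between occurrences and depend only on their subscripts.

## 3 HOW MUCH CAN A TASK ORDER COST?

A candidate of weight $w$ needs about $1/w$ steps of disagreement to cause constant loss. Such an episode spends about $w$ nats of redundancy and sets the candidate back by about $1/w$ nats.

These two effects limit different candidates. Weights above $B^{-1/2}$ can cause only about $\sqrt B\,K$ failures before the redundancy is spent. A candidate with smaller weight can recover from its setbacks only about $K/\sqrt B$ times, and there are $B$ candidates. The limits meet at $w=B^{-1/2}$.

**Theorem 1 (Square-root law).**
$$c\min\{HK,\ \sqrt B\,K+B\}\ \le\ \mathcal C_{\rm ord}(B,H,K)\ \le\ C\min\{HK,\ \sqrt B\,K+B\log^\star H\}.$$
*The lower bound uses two actions and a deterministic expert that belongs to the class with prior mass at least $e^{-K}$. A fixed cyclic order already gives loss $c\min\{\sqrt B,H\}K$.*

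Appendix B gives the constructions, and Appendix C proves the upper bound.

## 4 WHY INDEPENDENT TASKS KEEP THE PRICE CONSTANT

Independent tasks do not give independent data. One candidate's failure can hide the states where another errs, so the evidence against each candidate changes with the posterior. An environment might use this feedback to imitate the cyclic schedule. The next theorem shows that it cannot do so for long.

**Theorem 2 (Constant price).** *For every $\delta>0$,*
$$c\min\{HK,\ K+B\}\ \le\ \mathcal C_{\rm ind}(B,H,K)\ \le\ C_\delta\min\{HK,\ K+B^{1+\delta}+B\log^\star H\}.$$
*The lower bound again uses a deterministic expert in the class.*

For example, when $H=K=B$, ordered tasks have worst-case loss $\Theta(B^{3/2})$ and independent tasks have worst-case loss $B^{1+o(1)}$. The term $B\log^\star H$ is necessary in both theorems when $K\ge\log B$ and $H$ is sufficiently large (Anonymous, 2026, Theorem 13).

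The proof couples the mixtures of two different rounds to one expert trajectory. Whichever departs first has its errors exposed by the other. If the later mixture departs first, its candidates have kept their weight despite past evidence, which requires redundancy to have been spent. If the earlier mixture departs first, the same conclusion holds for those of its candidates that regain weight afterwards. A counting argument shows that almost every appearance of a candidate is followed by such a return at a constant fraction of all time scales. Appendix D gives the proof.

## 5 CONSEQUENCES FOR MISSPECIFICATION AND RETURNS

Let $\varepsilon=\limsup_n\min_i\varepsilon_{n,i}$, assumed finite. As in DAgger (Ross et al., 2011), this is the error of the best candidate in hindsight on the learner's states. Let $\bar g=\limsup_n\frac1n\sum_{t\le n}\mathbb E g_t$.

**Corollary 3 (Amplification of misspecification).** *With a uniform prior,*
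$$\bar g\le C\varepsilon\ \text{ for independent tasks},\qquad \bar g\le C\min\{\sqrt B,H\}\,\varepsilon\ \text{ for ordered tasks}.$$
*For every $B$, $H$, and $\varepsilon_0>0$, some instance with a uniform prior and a fixed task sequence has $\varepsilon\le\varepsilon_0$ and*
$$\bar g\ge c\min\{1,\ \min\{\sqrt B,H\}\,\varepsilon_0\}.$$
*Drawing its tasks independently with the same long-run frequencies gives $\bar g\le C\varepsilon_0$.*

**Corollary 4 (Return gaps).** *For deterministic experts and total rewards in $[0,1]$, Theorems 1 and 2 and Corollary 3 hold with $g_t$ replaced by the expected return gap $J(\pi^\star)-J(\mu_t)$.*

Both corollaries are proved in Appendix B.3.

## 6 CONCLUSION

Freezing a posterior makes the Bayesian guarantee sensitive to task order. A cyclic order can keep presenting the task on which the current favorite is wrong, at a price of $\min\{\sqrt B,H\}$ per nat. Independent sampling restores a constant price with the same deployment and update rule.

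## A RELATED PROTOCOLS AND EARLIER WORK

**The frozen rule.** Anonymous (2026) is the closest work. We use their tower potential as a cited lemma, repeat their entropy argument for the $HK$ bound, and adapt the stopping argument of their Lemma 11. They consider neither nonuniform priors, nor misspecification, nor task order.

**Other update rules.** An episode resembles a *pack* of predictions whose outcomes arrive together. For additive losses, the regret is multiplied by the pack size (Adamskiy et al., 2017). Tempering the likelihood by $1/H$, as in that work and in Sriraman et al. (2026), avoids amplifying misspecification, but costs $H\log(1/w_{1,i})$. Lee et al. (2026) obtain cumulative loss $O(\log B)$ in the realizable case by tempering and drawing one policy per episode. Liu et al. (2026) treat misspecified classes when the expert reveals its action probabilities. These guarantees do not apply to the untempered frozen mixture.

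**Comparing two rollouts.** The observation that one of two policies exposes the other's first error appears in Li and Zhang (2025, Lemma 36) for deterministic policies and in Lee et al. (2026, Theorem 3) for stochastic ones. The latter apply it to two draws from the same weights, where symmetry finishes the argument. Our Lemma 11 is a version that splits the error among the components of a mixture. We apply it across rounds, where that symmetry is absent.

**Potentials and dynamics.** Lemma 9 uses a fractional likelihood potential, a standard device (Zhang, 2006). Theorem 2 is analogous to convergence results for fictitious play (Robinson, 1951), since it controls a rule close to follow-the-leader in a fixed environment. General fictitious-play rates deteriorate with the number of actions (Daskalakis and Pan, 2014), and our proof does not use them.

## B CONSTRUCTIONS ATTAINING THE LAWS

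In both constructions, the actions are $\{0,\dagger\}$ and the expert always plays $0$. The state records the task, the time, and whether $\dagger$ has been played. Policies ignore the last coordinate, and they play $0$ unless specified otherwise.

### B.1 A cycle that follows the leader

**Proposition 5.** *For every integer $1\le\nu\le H$, there is a class of $\nu^2+1$ policies, containing the expert with prior mass $e^{-K}$, on which a cyclic order gives cumulative loss at least $\nu K/21$.*

*Proof.* Take $m=\nu^2$ tasks and $m$ wrong candidates, and put $q=e^{-1/\nu}$. In each of the first $\nu$ steps of task $i$, candidate $i$ plays $0$ with probability $e^{-1}$. Split the prior mass $1-e^{-K}$ among the wrong candidates in proportion to $q^{i-1}$. Present the tasks in the order $1,\dots,m,1,\dots,m,\dots$

Task $i$ multiplies the unnormalized weight of candidate $i$ by $e^{-\nu}=q^m$ and changes no other. By induction, the wrong weights before round $t$ are proportional to $q^{t-1},\dots,q^{t+m-2}$, and the largest belongs to the candidate whose task comes next. Their unnormalized sum is $(1-e^{-K})q^{t-1}$.

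For $t\le\nu K+1$, the wrong candidates therefore have posterior mass at least $1/3$. The largest has a share of at least $1-q\ge1/(2\nu)$ of that mass. In each of the first $\nu$ steps, the mixture plays $\dagger$ with probability $p\ge(1-e^{-1})/(6\nu)\ge1/(10\nu)$. Hence
$$g_t=1-(1-p)^{\nu/2}\ge1-e^{-1/20}\ge\tfrac1{21}.\qquad\square$$

### B.2 The additive class term

**Proposition 6.** *$\mathcal C_{\rm ind}(B,H,K)\ge\min\{B,HK\}/12$.*

*Proof.* Let $m=\min\{B-1,\lfloor HK\rfloor\}$ and $q=e^{-1/H}$. Candidate $i\le m$ has prior mass $(1-q)q^{i-1}$ and plays $\dagger$ throughout task $i$. The expert has the remaining mass $q^m\ge e^{-K}$. Draw task $i$ with probability proportional to $(2m)^{-i}$.

The tasks make their first appearances in increasing order with probability at least $(1-\frac1{2m})^m\ge\frac12$. On this event, when task $i$ first appears, exactly the candidates before $i$ have been eliminated. Candidate $i$ then has weight $1-q$, and the loss conditional on the task is $1-q^{H/2}=1-e^{-1/2}>\frac13$. Letting $n\to\infty$ gives loss at least $m/6\ge\min\{B,HK\}/12$. $\square$

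*Proof of the lower bounds in Theorems 1 and 2.* For Theorem 1, combine Proposition 6 with Proposition 5 at
$$\nu=\min\{\lfloor\sqrt{B-1}\rfloor,H\}\ge\tfrac12\min\{\sqrt B,H\}.\tag{2}$$
For Theorem 2, use $\nu=1$ instead. That instance has a single task, so its tasks are independent. $\square$

### B.3 Proofs of the corollaries

*Proof of Corollary 3.* For the upper bounds, substitute (1) into Theorems 1 and 2 with $\delta=1$, and divide by $n$.

For the lower bound, take the $\nu^2$ wrong candidates of Proposition 5, with $\nu$ as in (2) and a uniform prior. Begin with one extra task, at whose first step candidate $i$ plays $0$ with probability $q^{i-1}$. This produces the staggered weights. Then cycle through the tasks, following each by $k-1$ rounds of a task on which all policies agree, where $k=\lceil1/(\nu\varepsilon_0)\rceil$.

Every task of the cycle has loss at least $1/21$, so $\bar g\ge1/(21k)\ge\min\{1,\nu\varepsilon_0\}/42$. Each candidate accumulates divergence $\nu$ per $\nu^2k$ rounds, so $\varepsilon=1/(\nu k)\le\varepsilon_0$. An episode's divergence depends only on its task, so independent sampling leaves $\varepsilon$ unchanged. $\square$

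*Proof of Corollary 4.* We use a standard comparison (see Foster et al., 2024). On a deterministic expert's trajectories, the learner's law has density $f\le1$ relative to the expert's law $P$. The return gap is at most $1-\mathbb E_Pf\le2(1-\mathbb E_P\sqrt f)=2g_t$. In the constructions, give terminal reward one when $\dagger$ is never played. The gap is then $1-\mathbb E_Pf\ge g_t$. $\square$

## C UPPER BOUNDS FOR ARBITRARY ORDERS

Fix $n$ with $K_n\le K$. Sums over rounds run to $n$. By duplicating a candidate and splitting its weight, we may assume there are exactly $B$. Put
$$\lambda=2+\log B,\qquad d_i(s)=\mathsf h^2\big(\pi^\star(\cdot\mid s),\pi^i(\cdot\mid s)\big),\qquad D_{t,i}=\sum_{h\le H}d_i(s_{t,h}).$$
Given the past and the trajectory of round $t$, the labels are independent. Under this conditioning,
$$\mathbb E\Lambda_{t,i}\le1,\qquad \mathbb E\sqrt{\Lambda_{t,i}}=\prod_h\big(1-d_i(s_{t,h})\big)\le e^{-D_{t,i}}.\tag{3}$$
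Thus $e^{-F_t}$ is a supermartingale. Each $F_t$ is integrable, because $-e^{-F_t}\le F_t\le\mathbb E[F_{n+1}\mid\mathcal F_t]$.

### C.1 Stopping an expert trajectory

Fix an initial law and weights $w$. Let $P$ be the expert's trajectory law and $Q$ that of $\mu=\sum_iw_i\pi^i$. Along a trajectory, write
$$D_i(h)=\sum_{j\le h}d_i(s_j),\qquad \bar D(h)=\sum_iw_iD_i(h).$$
Under $P$, let $Y_h=\prod_{j\le h}\sqrt{\mu(a_j\mid s_j)/\pi^\star(a_j\mid s_j)}$. Let $T$ be the first $h$ with $Y_h\notin(\frac12,2)$ or $\bar D(h)\ge1$, and set $T=H$ if there is none. Note that $\bar D(T)\le2$.

**Lemma 7 (Stopped comparison).**

*(a) $\mathsf h^2(P,Q)\le12\,\mathbb E_P\bar D(T)$.*

*(b) For every stopping time $T'\le H$, $P(T<T')\le17\,\mathbb E_P\bar D(T\wedge T')$.*

*(c) For every $\Gamma\in(0,\infty]$, $\mathbb E_P\min\{\Gamma,D_i(T)\}\le4\,\mathbb E_Q\min\{\Gamma,D_i(H)\}$.*

*Proof.* Put $e(s)=\mathsf h^2(\pi^\star(\cdot\mid s),\mu(\cdot\mid s))$. Convexity gives $e\le\sum_iw_id_i$. Given the trajectory up to $s_h$, the mean of $Y_h$ is $Y_{h-1}(1-e(s_h))$, and that of $Y_h^2$ is at most $Y_{h-1}^2$. For a stopping time $\sigma\le T$ and $\alpha=\mathbb E_P\bar D(\sigma)$, it follows that
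$$1-\mathbb E_PY_\sigma\le2\alpha,\qquad \mathbb E_P(Y_\sigma-1)^2\le2(1-\mathbb E_PY_\sigma)\le4\alpha.$$

For (a), take $\sigma=T$. Since $y\le2(y-1)^2$ outside $(\frac12,2)$, on $\{T<H\}$ we have $Y_T\le2(Y_T-1)^2+2\bar D(T)$. Therefore
$$\mathsf h^2(P,Q)=1-\mathbb E_PY_H\le1-\mathbb E_PY_T+\mathbb E_P[Y_T\mathbf 1\{T<H\}]\le12\alpha.$$

For (b), take $\sigma=T\wedge T'$. On $\{T<T'\}$ we have $4(Y_\sigma-1)^2+\bar D(\sigma)\ge1$, and Markov's inequality applies.

For (c), expand $\min\{\Gamma,D_i(T)\}$ into increments. The increment at step $h$ is a nonnegative function of the prefix ending at $s_h$, and it counts only if $T\ge h$. Such a prefix has $Q$-probability equal to $Y_{h-1}^2\ge\frac14$ times its $P$-probability. $\square$

Let $T_t$ be this stopping time for the weights $w_t$, evaluated on a fresh expert trajectory from $\rho_t$. Define the $\mathcal F_t$-measurable *charges*
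$$\ell_{t,i}=w_{t,i}\,\mathbb E_PD_i(T_t),\qquad \ell_t=\sum_i\ell_{t,i}\le2.$$
Parts (a) and (c), with $\Gamma=2/w_{t,i}$, give
$$g_t\le12\ell_t,\qquad \ell_{t,i}\le8\,\mathbb E\big[\min\{1,w_{t,i}D_{t,i}\}\mid\mathcal F_t\big].\tag{4}$$

### C.2 A monotone clock for redundancy

The process $F_t$ can decrease. We replace it by a nondecreasing process that controls every time interval at once.

**Lemma 8 (Redundancy clock).** *There is an adapted nondecreasing process $V_t$ with $V_1=0$ and $\mathbb EV_{n+1}\le2K$ such that, for all $r\le t\le n+1$ and all $i$,*
$$w_{t,i}\le e^{V_t-V_r+4}\prod_{r\le t'<t}\Lambda_{t',i}.\tag{5}$$

*Proof.* Set $\tau_0=1$. Let $\tau_{k+1}$ be the first $t>\tau_k$ with $|F_t-F_{\tau_k}|\ge2$, capped at $n+1$. Put $\Delta_k=F_{\tau_{k+1}}-F_{\tau_k}$. Optional stopping gives $\mathbb Ee^{-\Delta_k}\le1$. The function $x-1+e^{-x}$ is nonnegative, and it is at least $|x|/2$ when $|x|\ge2$. Hence
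$$\mathbb E\Delta_k\ge\tfrac12\,\mathbb E\big[|\Delta_k|\mathbf 1\{|\Delta_k|\ge2\}\big].$$
Let $V_t$ be the sum of $|\Delta_k|$ over those $k$ with $|\Delta_k|\ge2$ and $\tau_{k+1}\le t$. Summing the display gives $\mathbb EV_{n+1}\le2K$.

The signed sum of the same increments is within $2$ of $F_t$, so $F_t-F_r\le V_t-V_r+4$. Now use $w_{t,i}=w_{r,i}\,e^{F_t-F_r}\prod_{r\le t'<t}\Lambda_{t',i}$. $\square$

### C.3 Budgets for large and small weights

**Lemma 9 (Large weights).** $\ \mathbb E\sum_t\sum_iw_{t,i}\min\{1,D_{t,i}/\lambda\}\le4(1+K)$.

*Proof.* Let $\beta=1-1/\lambda\ge\frac12$. Hölder's inequality and (3) give $\mathbb E\Lambda_{t,i}^\beta\le e^{-2D_{t,i}/\lambda}$. Define
$$\Phi_t=-\beta F_t+\log\sum_iw_{t,i}^\beta.$$
The sum lies between $1$ and $B^{1/\lambda}\le e$, so $\Phi_1\le1$ and $\mathbb E\Phi_{n+1}\ge-K$. Moreover, $\Phi_{t+1}-\Phi_t=\log\sum_i\tilde w_i\Lambda_{t,i}^\beta$, where $\tilde w_i=w_{t,i}^\beta/\sum_jw_{t,j}^\beta\ge w_{t,i}/e$. Since $\log x\le x-1$, the conditional expected decrease of $\Phi$ is at least
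$$\sum_i\tilde w_i\big(1-e^{-2D_{t,i}/\lambda}\big)\ge\tfrac14\sum_iw_{t,i}\min\{1,D_{t,i}/\lambda\}.$$
Sum over rounds. $\square$

For small weights we use Lemma 12 of Anonymous (2026), which states the following. Let $x_0=0$, $x_{j+1}=e^{x_j}$, and $m=\min\{j:x_j\ge\log H\}$, so that $m\le\log^\star H$. Put
$$G(z)=\sqrt z+\sum_{j=1}^m\min\{1,\sqrt{ze^{x_j}}\}.$$
If $0\le D\le H$ and $\Lambda\ge0$ satisfies $\mathbb E\Lambda\le1$ and $\mathbb E\sqrt\Lambda\le e^{-D}$, then for all $z\ge0$,
$$G(z)-\mathbb EG(z\Lambda)\ge(1-e^{-1/2})\min\{1,Dz/(1+z)\}.\tag{6}$$

**Lemma 10 (Small weights).** *For every $i$ and $\eta\in(0,1]$,*
$$\mathbb E\sum_t\min\{1,(w_{t,i}\wedge\eta)D_{t,i}\}\le C(\eta K+\log^\star H).$$

*Proof.* Cap the first term of $G$ and add a logarithmic term:
$$\Psi(z)=\eta\log(1+\sqrt z)+\sum_{j=0}^m\min\{1,\sqrt{ze^{x_j}}\}.$$
Under the hypotheses of (6), we claim that
$$\Psi(z)-\mathbb E\Psi(z\Lambda)\ge\tfrac16\min\{1,(z\wedge\eta)D\}.\tag{7}$$
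Every term is increasing and concave, so none increases in expectation. There are three cases.

- If $z\le1$, the sum over $j$ equals $G$ at $z$ and is at most $G$ everywhere. Then (6) gives (7).
- If $z>1$ and $\sqrt z\,e^{-D}\le\frac12$, the term $j=0$ decreases by at least $\frac12$.
- Otherwise $\sqrt z\,e^{-D}>\frac12$. By Jensen's inequality, the logarithmic term decreases by at least $\eta\log\frac{1+\sqrt z}{1+\sqrt z e^{-D}}\ge\eta D/3$.

Let $f_t$ be $V_t+4$ rounded up to a multiple of $(m+1)/\eta$, and put $z_t=e^{f_t}\prod_{r<t}\Lambda_{r,i}$. By (5), $z_t\ge w_{t,i}$. If $\Delta$ is a nonnegative multiple of $(m+1)/\eta$, then
$$\Psi(e^\Delta z)-\Psi(z)\le\eta\Delta/2+(m+1)\mathbf 1\{\Delta>0\}\le2\eta\Delta.$$
Thus $\Psi(z_1)\le m+2+2\eta f_1$ and $\Psi(z_{t+1})\le\Psi(z_t\Lambda_{t,i})+2\eta(f_{t+1}-f_t)$. Applying (7) conditionally and telescoping bounds the required sum by $6(m+2+2\eta\,\mathbb Ef_{n+1})$. Finally, $\eta\,\mathbb Ef_{n+1}\le\eta(2K+4)+m+1$. $\square$

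*Proof of the upper bound in Theorem 1.* Take $\eta=B^{-1/2}$. If $w>\eta$, considering $D\le\lambda$ and $D>\lambda$ separately gives
$$\min\{1,wD\}\le\max\{\lambda,\sqrt B\}\;w\min\{1,D/\lambda\}.$$
Since $\lambda\le2\sqrt B$, Lemmas 9 and 10 and (4) yield $\sum_t\mathbb Eg_t\le C(\sqrt B\,K+B\log^\star H)$.

For the other bound, repeat Lemma 7(a,c) with $\sum_{j\le h}e(s_j)$ in place of both $\bar D(h)$ and $D_i(h)$. This gives $g_t\le48\,\mathbb E[\sum_he(s_{t,h})\mid\mathcal F_t]$. Given the past and the trajectory, the mean of $F_{t+1}-F_t$ is the KL divergence between the expert's and the posterior's laws of the label vector. Marginalizing to label $h$ and using $\mathrm{KL}\ge2\mathsf h^2$ bounds it below by $2e(s_{t,h})$. Hence $\sum_t\mathbb Eg_t\le24HK$. $\square$

## D PROOF OF THE CONSTANT PRICE

Tasks are now independent, so all the stopping times $T_t$ can be evaluated under one expert law $P$. Fix $\eta\in[1/B,1]$ and put $\Gamma=2/\eta$. Call candidate $i$ *heavy* at round $t$ if $w_{t,i}>\eta$. Define
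$$u_{t,i}=\mathbb E_P\min\{\Gamma,D_i(T_t)\},\qquad \hat w_{t,i}=w_{t,i}\mathbf 1\{w_{t,i}>\eta\},\qquad \ell_t^-=\sum_{i:\,w_{t,i}\le\eta}\ell_{t,i}.$$
We call $u_{t,i}$ the *exposure* of $i$ in round $t$. If $i$ is heavy at $t$, then $D_i(T_t)\le\Gamma$, and so $\ell_{t,i}=w_{t,i}u_{t,i}$.

### D.1 One of two rounds exposes the other

**Lemma 11 (Two-round comparison).** *For any rounds $r,t$ and any set $I$ of candidates heavy at $r$,*
$$\ell_t\sum_{i\in I}\ell_{r,i}\le C\Big(\ell_r\sum_{i\in I}w_{r,i}u_{t,i}+\ell_t\sum_i\hat w_{t,i}u_{r,i}+\ell_r\ell_t^-\Big).$$

*Proof.* Fix the two weight vectors and let $\sigma=T_r\wedge T_t$. If $i$ is heavy at either round, then $D_i(\sigma)\le\Gamma$, so $\mathbb E_PD_i(\sigma)\le\min\{u_{r,i},u_{t,i}\}$. In particular,
$$\alpha:=\sum_iw_{t,i}\,\mathbb E_PD_i(\sigma)\le\sum_i\hat w_{t,i}u_{r,i}+\ell_t^-.$$

Suppose first that $\ell_t\le68\ell_r$. Splitting on $\{T_t<T_r\}$ and applying Lemma 7(b),
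$$\sum_{i\in I}\ell_{r,i}\le\sum_{i\in I}w_{r,i}u_{t,i}+2P(T_t<T_r)\le\sum_{i\in I}w_{r,i}u_{t,i}+34\alpha.$$
Multiply by $\ell_t$, insert the bound on $\alpha$, and use $\ell_t\le68\ell_r$ in the first and last terms.

Suppose instead that $\ell_t>68\ell_r$. Exchanging the rounds gives $\ell_t\le\alpha+2P(T_r<T_t)\le\alpha+34\ell_r$, so $\ell_t\le2\alpha$. The left side of the claim is then at most $2\ell_r\alpha$. Insert the bound on $\alpha$ and use $\ell_r\le\ell_t$ in its first term. $\square$

### D.2 Heavy candidates have had little exposure

**Lemma 12 (Exposure bound).** *For a stopping time $\sigma\le n+1$ of the learning process, let $R_\sigma$ be the least nonnegative number such that*
$$\sum_{r=\sigma}^tu_{r,i}\le4(V_t-V_\sigma)+R_\sigma\quad\text{whenever }\sigma\le t\le n\text{ and }i\text{ is heavy at }t.$$
*Then $\mathbb E[R_\sigma\mid\mathcal F_\sigma]\le\kappa:=20\lambda/\eta$.*

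*Proof.* By Jensen's inequality, (3), the bound $e^{-x}\le1-\frac12\min\{1,x\}$, and Lemma 7(c),
$$\mathbb E\big[\Lambda_{r,i}^{1/(2\Gamma)}\mid\mathcal F_r\big]\le\mathbb E\big[e^{-D_{r,i}/\Gamma}\mid\mathcal F_r\big]\le1-\frac{u_{r,i}}{8\Gamma}.$$
For each $i$, the product $\prod_{\sigma\le r<t}\Lambda_{r,i}^{1/(2\Gamma)}e^{u_{r,i}/(8\Gamma)}$ is therefore a nonnegative supermartingale starting at one. Let $e^\zeta$ be its maximum over $t$ and $i$. Ville's inequality and a union bound give $\mathbb P(\zeta>x\mid\mathcal F_\sigma)\le Be^{-x}$, so $\mathbb E[\zeta\mid\mathcal F_\sigma]\le1+\log B$.

If $i$ is heavy at $t$, then (5) gives
$$\sum_{\sigma\le r<t}u_{r,i}\le8\Gamma\zeta-4\log\prod_{\sigma\le r<t}\Lambda_{r,i}\le8\Gamma\zeta+4\big(V_t-V_\sigma+4+\log\tfrac1\eta\big).$$
Adding $u_{t,i}\le\Gamma$ shows that $R_\sigma\le\Gamma(8\zeta+11)$. Its conditional mean is at most $10\Gamma\lambda=\kappa$. $\square$

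### D.3 Most appearances are followed by returns at many scales

Let $S\subseteq\{1,\dots,N\}$ and $J=\lfloor\log_2N\rfloor+1$. Call $j\in\{1,\dots,J\}$ a *return scale* of $k\in S$ if $S$ meets $[k+2^j,k+2^{j+1})$.

**Lemma 13 (Return scales).** *For every $\gamma\in(0,1)$ there is $\theta>0$, depending only on $\gamma$, such that at most $4N^\gamma$ elements of $S$ have fewer than $\theta J$ return scales.*

*Proof.* We encode $k$ by a set of scales. Start from $y=\max S$. While $y>k$, record $j=\lfloor\log_2(y-k)\rfloor$ and replace $y$ by the largest element of $S$ not exceeding $y-2^j$. The new value lies in $[k,k+2^j)$. The recorded scales therefore strictly decrease, and the procedure ends at $k$.

The set of recorded scales determines all the replacements, and hence determines $k$. Each recorded scale other than zero is a return scale of $k$. Choose $\theta\le\frac12$ with binary entropy at most $\gamma$ bits. The number of elements in question is at most $2\sum_{a\le\theta J}\binom Ja\le2\cdot2^{\gamma J}\le4N^\gamma$. $\square$

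### D.4 Bounding one band of weights

Write $L(\eta)=\mathbb E\sum_t\ell_t^-$ for the expected charge to weights at most $\eta$. The total expected charge is $L=L(1)\le2n$.

**Proposition 14.** *For $\gamma\in(0,1)$, $A\ge1$, and $1/B\le\eta<\eta'\le1$,*
$$L(\eta')\le C_\gamma\Big(L(\eta)+K+\frac LA+A\lambda B\,\frac{\eta'}\eta\,(1+L^\gamma)\Big).$$

*Proof.* **Cells.** Put $b=A\kappa\ge2$. Divide the rounds into consecutive cells, closing a cell as soon as its total charge $\sum\ell_t$ reaches $b$. There are $N\le\sum_t\ell_t/b$ complete cells, each with charge in $[b,2b]$. The remaining rounds have charge less than $b$. The pathwise estimates below are needed only when $N\ge1$.

Let $\sigma_k$ be the round after cell $k-1$ closes, with $\sigma_1=1$ and with $\sigma_k=n+1$ if it never closes. This is a stopping time, and $\{k\le N+1\}\in\mathcal F_{\sigma_k}$. Put
$$v_k=V_{\sigma_{k+1}}-V_{\sigma_k},\qquad V=V_{n+1},\qquad R_k=R_{\sigma_k},\qquad R=\sum_{k\le N}R_k.$$
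Lemmas 8 and 12 give
$$\mathbb EV\le2K,\qquad \mathbb ER\le\kappa\,\mathbb E(N+1)\le L/A+\kappa.\tag{8}$$
If $i$ is heavy at a round $t$ of cell $k'$, and $k\le k'\le N$, then
$$\sum_{r=\sigma_k}^tu_{r,i}\le4(v_k+\dots+v_{k'})+R_k.\tag{9}$$

Let $y_{k,i}$ be the sum of $\ell_{r,i}$ over rounds $r$ of cell $k$ with $\eta<w_{r,i}\le\eta'$. Then
$$L(\eta')\le L(\eta)+b+\mathbb E\sum_{k\le N}\sum_iy_{k,i}.\tag{10}$$
Let $S_i$ be the set of complete cells in which $i$ is heavy at least once. Only pairs with $k\in S_i$ contribute to (10).

**One return scale.** Fix $j\ge1$ and put $q=2^{j-1}$. Let $I_{k,j}$ be the set of $i$ for which $k\in S_i$ and $j$ is a return scale of $k$ in $S_i$. Each such $i$ is heavy again in a cell with index in $[k+2q,k+4q)$. This cell comes after cells $k+1,\dots,k+q$, which are therefore complete.

For each $k$ with $I_{k,j}\ne\emptyset$, apply Lemma 11 to every $r$ in cell $k$ and every $t$ in cells $k+1,\dots,k+q$, taking $I=\{i\in I_{k,j}:\eta<w_{r,i}\le\eta'\}$. Sum over $k$, $r$, and $t$. The left sides total at least $qb\sum_k\sum_{i\in I_{k,j}}y_{k,i}$. We bound the three terms on the right in turn.

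- *First term.* Each $i\in I_{k,j}$ is heavy after the window of $t$. By (9), its exposure in that window is at most $4(v_k+\dots+v_{k+4q-1})+R_k$. The weights sum to at most one, and cell $k$ has charge at most $2b$. The total is at most $2b(16qV+R)$.

- *Second term.* Fix $t$ in cell $k'$ and put $k''=\max\{1,k'-q\}$. The rounds $r$ paired with $t$ lie in cells $k'',\dots,k'-1$. By (9), a candidate heavy at $t$ has exposure at most $4(v_{k''}+\dots+v_{k'})+R_{k''}$ in these rounds. Each $v_k$ and each $R_k$ occurs for at most $q+1$ values of $k'$. The total is at most $2b(q+1)(4V+R)$.

- *Third term.* Each $t$ is paired with at most $q$ cells, so the total is at most $2bq\sum_t\ell_t^-$.

Dividing by $qb$ gives, for every $j$ and every realization,
$$\sum_k\sum_{i\in I_{k,j}}y_{k,i}\le C\Big(V+R+\sum_t\ell_t^-\Big).\tag{11}$$

**Pairs with many return scales.** Take $\theta$ and $J$ from Lemma 13. Call a pair $(k,i)$ with $k\in S_i$ *regular* if $k$ has at least $\theta J$ return scales in $S_i$. Summing (11) over $j=1,\dots,J$ counts each regular pair at least $\theta J$ times. Regular pairs therefore contribute at most $(C/\theta)(V+R+\sum_t\ell_t^-)$.

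**The remaining pairs.** By Lemma 13, there are at most $4BN^\gamma$ other pairs. Apply (9) at the last round of cell $k$ in which $i$ is heavy. Since $\ell_{r,i}=w_{r,i}u_{r,i}$ for heavy candidates, we obtain $y_{k,i}\le\eta'(4v_k+R_k)$.

The complete cells with $4v_k+R_k\ge b$ have total charge at most $2(4V+R)$. In every other complete cell, a pair contributes at most $\eta'b$. The remaining pairs thus contribute at most $2(4V+R)+4BN^\gamma\eta'b$.

Substitute both contributions into (10). The proposition follows from (8), from Jensen's inequality $\mathbb EN^\gamma\le L^\gamma$, and from $\kappa\le b=20A\lambda/\eta\le20A\lambda B$. $\square$

### D.5 Combining the bands

*Proof of the upper bound in Theorem 2.* Choose an integer $m\ge1$ and $\gamma\in(0,1)$ with $(1+1/m)/(1-\gamma)<1+\delta$. Apply Proposition 14 to the $m$ consecutive bands with endpoints $B^{-1},B^{-(m-1)/m},\dots,1$. For a constant $C'$ depending only on $\delta$, and every $A\ge1$,
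$$L\le C'\Big(L(1/B)+K+\frac LA+A\lambda B^{1+1/m}(1+L^\gamma)\Big).$$
Lemma 10 and (4), summed over candidates, give $L(1/B)\le C(K+B\log^\star H)$. Take $A=2C'$. Since $L$ is finite, we can absorb $L/2$ on the left:
$$L\le C_\delta\big(K+B\log^\star H+\lambda B^{1+1/m}(1+L^\gamma)\big).$$
Young's inequality $xL^\gamma\le L/2+C_\gamma x^{1/(1-\gamma)}$ now gives
$$L\le C_\delta\big(K+B\log^\star H+(\lambda B^{1+1/m})^{1/(1-\gamma)}\big)\le C_\delta\big(K+B\log^\star H+B^{1+\delta}\big).$$
By (4), $\sum_t\mathbb Eg_t\le12L$. The bound $24HK$ was proved in Appendix C. $\square$

## E SCOPE AND OPEN QUESTIONS

These are worst-case laws, in expectation, for one learning rule. They are not minimax lower bounds over all learners. Misspecification is measured by KL divergence on the learner's own states, which can exceed the best candidate's trajectory Hellinger loss.

The price of a nat is determined up to constants under both protocols, but the additive terms are not fully matched. In particular, we do not know whether $B^{1+\delta}$ can be replaced by $B$ in Theorem 2. We also leave open the price under random reshuffling, in which a fixed list of tasks is presented in a fresh random order on each pass.
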